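# Local Optima That Cannot Be Designed Away

Claude

*Autonomous unpublished manuscript*

**Abstract:** A hill-climbing learner is only as good as the local optima of its search space. The usual cure for bad local optima is to enlarge the representation, add transformations, or change the scoring function. This paper asks whether such a cure exists for every problem that can be solved efficiently by estimating averages. Assuming indistinguishability obfuscation and one-way permutations, we show that it does not. We construct a concept class that is learnable in polynomial time from statistical queries, under every distribution. Yet every efficiently computable search space for it, with any per-example score, has under some distribution an approximate local optimum that predicts essentially no better than a coin. The boundary is sharp: for any class with a deterministic polynomial-time statistical query learner, bad local optima can be removed if the score may examine two examples at once, or if the search space may be computed in polynomial space. For halfspaces, even with exponentially small margin, neither concession is needed.

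## 1 Introduction

A learning system often works by modifying its current hypothesis and keeping the modifications that raise its average score. Cohen, Greiner and Schuurmans [CGS94] showed that this strategy survives ignorance of the distribution: their PALO algorithm uses random examples to reach an approximate local optimum with high probability. Whether that local optimum is any good is left to the designer of the search space. Much later work takes up this task, by constructing objectives that provably have no bad local optima [GHJY15, GLM18].

One limit on such designs is well understood. A hill-climber consults its data only to estimate averages, so it can learn only what is learnable from *statistical queries* [Kea98]. Under a fixed, known input distribution this is the only limit. Feldman [Fel12] showed that an efficient statistical query learner then yields small, efficiently computable neighborhoods in which every inaccurate hypothesis has a noticeably better neighbor. He left open whether the method extends to unknown distributions, which is the setting PALO was built for. There he obtained such neighborhoods for conjunctions [Fel12] and for halfspaces with a large margin [Fel11]. The general simulations known for unknown distributions either fix the starting point or allow steps that lose utility [Fel09, KVV10].

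This paper asks whether every efficient statistical query learner can be replaced by an efficient search space without bad local optima. Under cryptographic assumptions, the answer is no. The lower bound holds for every representation, every set of transformations and every per-example score, and it also rules out "strict saddle" objectives for gradient methods. Obfuscation has been used before to make local optima hard to *find* [HY17]. Here they are easy to find and the learning problem is easy to solve, but some local optima must be worthless.

Section 2 defines the search spaces we consider. Section 3 states the main theorem, explains its proof, and shows that its restrictions on the search space are necessary. The appendices contain the proofs.

## 2 Framework

An *example* is a pair $q=(x,y)$ in $\mathcal Q=X\times\{-1,+1\}$, where $X$ consists of strings of length polynomial in a size parameter $n$. A distribution $D$ on $\mathcal Q$ is *realizable* for a concept class $\mathcal F$ if some $f\in\mathcal F$ satisfies $y=f(x)$ throughout the support of $D$. Nothing is assumed about the distribution of $x$.

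A *landscape* consists of

- a nonempty set $V$ of performance elements;
- a list $N(v)\subseteq V$ of neighbors for each $v\in V$;
- a scoring function $c:V\times\mathcal Q\to[0,1]$; and
- a classifier $h_v:X\to[-1,1]$ for each $v$, where a fractional value is the mean of a random $\pm1$ prediction.

The expected utility and the error of $v$ are

$$C_D[v]=E_{q\sim D}[c(v,q)],\qquad \mathrm{err}_D(v)=E_{(x,y)\sim D}\left[\tfrac12(1-y\,h_v(x))\right].$$

As in [CGS94], $v$ is an *$\epsilon$-local optimum* if $C_D[w]\le C_D[v]+\epsilon$ for all $w\in N(v)$. A landscape is *$(\epsilon,\alpha)$-trap-free* for $\mathcal F$ if, for every realizable $D$, every $\epsilon$-local optimum has error at most $\alpha$. On such a landscape PALO learns $\mathcal F$ from any starting element. With four times its usual sample size per stage, it makes at most $4/\epsilon$ climbs, with high probability.

A family of landscapes is *efficient* if its elements are strings of polynomial length and $N$, $c$ and $h$ are computed by circuits of polynomial size. The score need not be related to the classifier, and elements may carry any amount of auxiliary data within the length bound. The designer knows $\mathcal F$ and $\alpha$, but not $f$ or $D$.

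A *statistical query* (SQ) of tolerance $\tau\le1$ is a function $\phi:\mathcal Q\to[-1,1]$. It is answered by any number within $\tau$ of $E_D[\phi]$. An SQ learner for $\mathcal F$ must reach error at most $\alpha$ on every realizable $D$.

## 3 The Limits of Landscape Design

Subsection 3.1 states the main theorem and describes the idea behind it. Subsection 3.2 strengthens the theorem and locates its boundary.

### 3.1 The Main Theorem

**Theorem 1** *Assume that indistinguishability obfuscation and one-way permutations exist, secure against circuits of polynomial size. Then there is a class $\mathcal F$ of polynomial-time computable concepts such that*

1. *a deterministic polynomial-time algorithm learns $\mathcal F$ to any error $\alpha$, under every distribution, using polynomially many statistical queries of tolerance $\alpha/5$; and*
2. *for every efficient landscape, every inverse polynomial $\epsilon$ and all sufficiently large $n$, some realizable, efficiently samplable distribution $D$ has an $\epsilon$-local optimum $v$ with*
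$$\mathrm{err}_D(v)\ \ge\ \tfrac12-\epsilon .$$

Each example in our class contains a small circuit that generates a long list of *tags*. The examples of *level* $t$ all share their first $t$ tags, and each has its own tags after that. The label is a parity function indexed by $t$. An SQ learner can test whether the examples agree on a given tag, so it finds $t$ by binary search.

The circuits are obfuscated, so a single example does not reveal where its shared tags end. Even after seeing many examples of level at most $t$, no efficient observer can tell whether *one* further example has level $t$ or a higher level.

Expected utility is the average of a function of one example. Suppose, then, that we use random labels, let the hill-climber take one step, and raise the level. The climber keeps the utility it has gained, but its knowledge of the level is obsolete. Without that knowledge it cannot tell random labels from true ones, so a trap-free landscape must offer it another uphill step. Repeating this would push the utility above $1$. Appendix A gives the proof.

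Several ingredients are borrowed. The tags are a form of privately constrained pseudorandom function [BLW17], which we analyze by the punctured-program method [SW14]. Hidden indices play a similar part in hardness results for differential privacy [KMUZ16]. Attaching validity proofs to examples, to obtain learnability under every distribution, follows [BZ16]. The use of orthogonal parities is from [Kea98, BFJ+94].

### 3.2 Notes and Extensions

**Note#1.** The proof also covers transformations chosen at random, such as mutations or restarts. At the element $v$ it produces, a random proposal gains more than $\epsilon$ with probability less than $\epsilon$.

It follows that $\mathcal F$ has no efficient distribution-independent "strictly beneficial neighborhood function" [KVV10], for either zero-one or squared loss. Thus *strictly monotone* evolvability is weaker than efficient SQ learning, and the method of [Fel12] cannot be extended to unknown distributions. Randomized hypotheses do not help, since a circuit can approximate their expected loss on every example by averaging over polynomially many fixed coin sequences.

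**Note#2.** Gradient and Newton methods measure the distribution before choosing a direction. These measurements can be absorbed into the landscape, which gives the following consequence (Appendix B).

**Corollary 1** *Let $\ell(\theta,q)\in[0,1]$ be a loss, with $\theta\in\Re^d$. Suppose that $d$, and all partial derivatives of $\ell$ in $\theta$ up to third order, are polynomially bounded. Suppose also that $\ell$, its gradient, its Hessian and a classifier $h_\theta$ are efficiently computable to any inverse polynomial precision. Under the assumptions of Theorem 1, for every inverse polynomial $\epsilon$ and all large $n$, there are a distribution $D$ realizable for $\mathcal F$ and a point $\theta$ at which $L=E_D[\ell(\cdot,q)]$ satisfies*

$$\|\nabla L(\theta)\|\le\epsilon,\qquad \nabla^2L(\theta)\succeq-\epsilon I,\qquad \mathrm{err}_D(\theta)\ge\tfrac12-\epsilon .$$

**Note#3.** Theorem 1 requires that the score examine one example at a time and that the landscape be efficient. Neither requirement can be dropped (Appendix C). A *pair score* is a function $c(v,q,q')$, whose expected utility is taken over two independent examples.

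**Theorem 2** *Suppose a class has a deterministic polynomial-time SQ learner that reaches error $\alpha$ with $k$ queries of tolerance $\tau$. Then it has*

1. *an efficient landscape with a pair score that is $(\tau^2/(24k^2),\alpha)$-trap-free; and*
2. *an $(\epsilon,\alpha)$-trap-free landscape with an ordinary score and at most $2k$ neighbors per element, computable in polynomial space, where $1/\epsilon$ is polynomial in $1/\tau$ and $\ln|\mathcal Q|$.*

By Part 2, the conclusion of Theorem 1 implies $\mathrm{PSPACE}\not\subseteq\mathrm{P/poly}$, so some unproved assumption is at present unavoidable. Part 1 uses the two-sample estimate of a squared mean, as in [CFMW17]. Part 2 adapts the multiplicative-weights simulation of SQ algorithms in [Fel17].

**Note#4.** Halfspaces are a natural candidate for a simpler hard class, as their SQ learner repeatedly rescales the data [BFKV98]. However, they do have a good landscape (Appendix D).

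**Theorem 3** *Let $X$ consist of rational points in the unit ball of $\Re^n$. Consider the concepts $f$ for which some unit vector $w^*$ satisfies $f(x)\,(w^*\cdot x)\ge\xi$ on $X$. This class has an $(\epsilon,\alpha)$-trap-free landscape with an ordinary score and at most $2n^2+2n$ neighbors per element. Both $1/\epsilon$ and the time to compute the landscape are polynomial in $n$, $1/\alpha$, $\ln(1/\xi)$ and the length of an example.*

This covers all halfspaces on the Boolean cube. The bounds in [Fel11] are polynomial in $1/\xi$ rather than $\ln(1/\xi)$, although the score used there is the actual prediction loss and ours is a surrogate.

**Note#5.** Like the usual theorems on the absence of bad local optima, Theorem 1 concerns all elements of the space. It does not say that a climb from one designated start gets stuck. Nor does it apply to searches that accept neutral or slightly harmful steps. Finally, the class $\mathcal F$ is artificial. We do not know whether a natural class, or a weaker assumption, would suffice.

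## 4 Conclusion

**Applications:** A trap-free landscape lets a learner resume from whatever element an earlier task has left behind. Theorem 1 shows that no general method can give an efficient SQ learner this property through a per-example objective, whatever polynomial amount of overparameterization is allowed. Theorem 2 supplies such a method for objectives defined on pairs of examples.

**Contributions:** PALO was proposed to avoid the intractability of global optimization. We have shown, under cryptographic assumptions, that relying on local optimality gives up some problems that are neither computationally nor statistically hard. The loss disappears when the score sees a second example, or when the landscape is allowed polynomial space.

## A Proof of Theorem 1

### A.1 Tools

We identify the integers in $[0,2^n)$ with $n$-bit strings. "Indistinguishable" means that every circuit family of polynomial size has negligible advantage. We use four standard primitives.

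- **Obfuscation** (see [JLS21] for a construction). For every choice of coins, $i\mathcal O(\Pi)$ computes the same function as the circuit $\Pi$. Obfuscations of two equivalent circuits of equal size are indistinguishable.
- **Commitments** $\mathrm{Com}(m;\rho)$ to $2n$-bit messages, with shorter messages padded. Different messages never have the same commitment. For random $\rho$, commitments to any two messages are indistinguishable. These follow from one-way permutations [GL89].
- **Puncturable pseudorandom functions** $F_K$, with $n$-bit keys and inputs, whose outputs serve as commitment coins. The punctured key $K\{u\}$ computes $F_K$ everywhere except at $u$. For fixed $u$ and random $K$, the value $F_K(u)$ is indistinguishable from uniform given $K\{u\}$. These follow from one-way functions [BW13, SW14].
- **Non-interactive witness-indistinguishable proofs** for NP. Honest proofs are always accepted, and false statements have no accepted proof. Proofs made from two witnesses for the same statement are indistinguishable. These follow from obfuscation and one-way permutations [BP15].

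### A.2 The Class

A *setup* is a tuple $\sigma=(T,K,\rho_1,\rho_2)$ with $1\le T<2^n$. Its public part and its shared tags are

$$pp=\big(T,\ \mathrm{Com}(K;\rho_1),\ \mathrm{Com}(0;\rho_2)\big),\qquad z_j=\mathrm{Com}(0;F_K(j)).$$

For a key $r$, a level $1\le t\le T$ and $a\in\{0,1\}^n$, define the circuit

$$\Pi[K,r,t,a](j)=\begin{cases}z_j & j\le t\\ \mathrm{Com}((t,a);F_r(j)) & t<j\le T\\ 0 & j>T.\end{cases}$$

These circuits, and their variants in Lemma 1, are padded to one common size.

An instance is a tuple $x=(pp,a,P,\pi)$. Here $P$ is a circuit, and $\pi$ is meant to prove the following statement, in the style of [FLS99]:

> Either the second commitment in $pp$ opens to $1$, or the first opens to a key $K$ such that $P$ is an output of $i\mathcal O(\Pi[K,r,t,a])$ for some $r$ and some $1\le t\le T$.

The length of $x$ is a fixed polynomial in $n$. In particular, it does not depend on $T$.

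Given $\sigma$, call $x$ *valid* if its first field is $pp$ and its proof is accepted. The first alternative above is false, so the circuit of a valid instance computes some $\Pi[K,r,t,a]$ with the true key $K$. We call $t$ the *level* of $x$. Commitments are binding and $(t,a)\neq0$, so for $1\le j\le T$:

- **(F1)** $P(j)=z_j$ if and only if $j\le t$. In particular, the level is well defined.
- **(F2)** If $j>t$, every valid instance with the same $j$-th tag as $x$ has the same level and the same $a$.

Let $\chi_t(x)=(-1)^{\langle t,a\rangle}$. The class $\mathcal F$ contains, for every $\sigma$ and every $1\le t\le T$, the concept

$$f_{\sigma,t}(x)=+1\quad\Longleftrightarrow\quad x\text{ is valid, has level }t,\text{ and }\chi_t(x)=+1 .$$

By (F1), it is computable in polynomial time from $\sigma$ and $t$.

### A.3 Proof of Part 1

Let $\tau=\alpha/5$. For an event $G$ and a string-valued function $\psi$, the subroutine READ$(G,\psi)$ queries $\mathbf 1_G\cdot(-1)^{\psi_i}$ for each bit $i$ and decodes the signs of the answers. If $Pr[G]>\tau$ and $\psi$ is constant on the part of $G$ in the support, it returns that constant. Otherwise it returns some string.

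Figure 1 gives the learner. There $\widehat{Pr}$ denotes the answer to a query, and returning a set means predicting $+1$ exactly on that set.

---

1. If $\widehat{Pr}[y=+1]\le4\tau$, return $\emptyset$. Otherwise let $pp\leftarrow$ READ$(y=+1,\ \text{first field of }x)$.
2. Find $t$ by binary search in $1,\dots,T$, testing an index $j$ as follows.
   - Let $z\leftarrow$ READ$(y=+1,\ P(j))$ and $G\leftarrow\{x\text{ valid}:P(j)=z\}$.
   - If $\widehat{Pr}[y=+1,\ x\notin G]>\tau$, conclude $j>t$.
   - Else if $\widehat{Pr}[y=-1,\ x\in G]>\tau$, conclude $j\le t$.
   - Else return $G$.
3. Let $z\leftarrow$ READ$(y=+1,\ P(t))$ and $G\leftarrow\{x\text{ valid}:P(t)=z,\ \chi_t(x)=+1\}$.
4. If $\widehat{Pr}[y=-1,\ x\in G]\le2\tau$, return $G$.
5. Let $z'\leftarrow$ READ$(y=-1\wedge x\in G,\ P(t+1))$, and return $\{x\in G:P(t+1)\ne z'\}$.

Figure 1: Code for the statistical query learner

---

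If Step 1 returns, the error is at most $5\tau$. Otherwise $Pr[y=+1]>3\tau$, and $pp$ is read correctly.

Consider a test in Step 2. If $j\le t$, then $z=z_j$ and $G$ contains every positive example, so the first conclusion is always correct. If that conclusion is not drawn, $G$ misses positive examples of total probability at most $2\tau$, and so contains a positive example. When $j>t$, (F2) then makes all of $G$ positive. Hence the second conclusion is also correct. If neither is drawn, $G$ has error at most $4\tau$.

In Step 3, $z=z_t$. By (F1), $G$ contains every positive instance, and its negative instances are exactly its members of level above $t$. If Step 4 returns, the error is at most $3\tau$. Otherwise those members have probability above $\tau$, so $t<T$ and $z'=z_{t+1}$. Step 5 then returns the target itself.

There are at most $n$ tests, each using polynomially many queries. □

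### A.4 One Example Hides Its Level

Let $T$ be polynomial in $n$, and choose $K,\rho_1,\rho_2$ at random. Given this setup, let $\mathcal X_t$ be the distribution of an honestly generated instance of level $t$. That is, $a$ and $r$ are uniform, the obfuscation and the proof use fresh coins, and the proof uses the second alternative of the statement.

A *test* is a randomized circuit with output in $[-1,1]$. Unsubscripted expectations below include the choice of the setup.

**Lemma 1** *For every polynomial size bound there is a negligible $\nu$ with the following property. Let $t\le t'\le T$. Suppose a test of that size receives $pp$, independent background samples from $\mathcal X_1,\dots,\mathcal X_t$, and one further independent sample, the challenge. Then its expected output changes by at most $\nu$ when the challenge is drawn from $\mathcal X_{t'}$ instead of $\mathcal X_t$.*

**Proof:** Security is non-uniform, so we may fix for each $n$ the worst $t$, $t'$ and test. It suffices to connect the two experiments by polynomially many indistinguishable changes.

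First make three changes in each experiment.

1. Let the second commitment in $pp$ be a commitment to $1$. This is undetectable because $\rho_2$ is used nowhere else.
2. One at a time, generate every proof from the opening of that commitment. This uses witness indistinguishability.
3. Let the first commitment be a commitment to $0$. This is undetectable because $\rho_1$ is no longer used elsewhere.

Now $pp$ and all the proofs can be generated from the pairs $(a,P)$ alone. So we need only compare these pairs.

Let $r$ and $a$ belong to the challenge. For $t\le u\le T$, let $\Pi^u$ agree with $\Pi[K,r,t',a]$ on inputs $j\le u$, and with $\Pi[K,r,t,a]$ on inputs $j>u$. In *experiment $u$* the challenge circuit is $i\mathcal O(\Pi^u)$. Since $\Pi^t$ is equivalent to $\Pi[K,r,t,a]$ and $\Pi^T$ is equivalent to $\Pi[K,r,t',a]$, it remains to compare experiments $u-1$ and $u$, for $t<u\le T$.

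In both, replace $K$ by $K\{u\}$ in every background circuit. These circuits have level at most $t<u$, so they never use $F_K(u)$. In the challenge circuit, use $K\{u\}$ and $r\{u\}$, and hard-wire the output at input $u$. No circuit has changed its function, so obfuscation hides these changes.

The two experiments now differ only in the hard-wired value. In experiment $u-1$ it is $\mathrm{Com}((t,a);F_r(u))$. In experiment $u$ it is $\mathrm{Com}(0;F_K(u))$ if $u\le t'$, and $\mathrm{Com}((t',a);F_r(u))$ otherwise. Everything else depends on $K$ and $r$ only through the punctured keys. We may therefore replace the coins of this commitment by uniform ones, after which the commitment hides its message. □

**Lemma 2** *Let a randomized circuit of polynomial size use samples from $\mathcal X_1,\dots,\mathcal X_s$ to produce a circuit $g:X\to[-1,1]$. Put $\beta_t=E_{x\sim\mathcal X_t}[g(x)\chi_t(x)]$. For all large $n$,*

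$$\sum_{t=s+1}^{T}E[\beta_t^2]\le2 .$$

**Proof:** Put $\beta'_t=E_{x\sim\mathcal X_T}[g(x)\chi_t(x)]$. The field $a$ is uniform under $\mathcal X_T$, so the functions $\chi_t$ are orthonormal for that distribution. Bessel's inequality gives $\sum_t(\beta'_t)^2\le1$.

For $t>s$, consider the test that builds $g$, takes a fresh background sample $x\sim\mathcal X_t$ and the challenge $x'$, and outputs $g(x)\chi_t(x)\,g(x')\chi_t(x')$. Its mean is $E[\beta_t^2]$ if $x'\sim\mathcal X_t$, and $E[\beta_t\beta'_t]$ if $x'\sim\mathcal X_T$. By Lemma 1,

$$E[\beta_t^2]\ \le\ E[\beta_t\beta_t']+\nu\ \le\ \tfrac12E[\beta_t^2]+\tfrac12E[(\beta'_t)^2]+\nu .$$

Rearranging and summing over $t$ gives the bound $1+2T\nu\le2$. □

### A.5 Proof of Part 2

We prove a stronger statement. Let a randomized circuit of polynomial size *propose* an element $w$ when given an element $v$, and fix any $v_0\in V$.

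**Claim.** *For all large $n$ there are a realizable, efficiently samplable $D$ and an element $v$, reachable from $v_0$ by at most $\lceil8/\epsilon\rceil$ proposals, such that*

$$\mathrm{err}_D(v)\ge\tfrac12-\epsilon\qquad\text{and}\qquad Pr_w\big[\,C_D[w]>C_D[v]+\epsilon\,\big]<\epsilon .$$

Part 2 follows by proposing a uniform member of $\{v\}\cup N(v)$, after decreasing $\epsilon$ so that $\epsilon\le1/(|N(v)|+1)$ for all $v$.

Suppose the Claim fails for some large $n$. Set

$$k=\lceil8/\epsilon\rceil,\qquad b=\lceil2/\epsilon\rceil,\qquad R=\lceil1024(b+2)/\epsilon^2\rceil,\qquad T=1+kR,$$

and draw a random setup with this $T$. Let $D_t$ be the distribution of $(x,\chi_t(x))$ for $x\sim\mathcal X_t$. It is realized by $f_{\sigma,t}$ and is efficiently samplable given $\sigma$. Let $M_t$ have the same instances, with independent uniform labels. Writing $g_w(x)=\frac12\big(c(w,(x,+1))-c(w,(x,-1))\big)$, we have

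$$C_{D_t}[w]-C_{M_t}[w]=E_{\mathcal X_t}[g_w\chi_t],\qquad \mathrm{err}_{D_t}(v)=\tfrac12-\tfrac12E_{\mathcal X_t}[h_v\chi_t].\tag{1}$$

We construct fixed levels $1=t_0<t_1<\dots<t_k\le T$ and random elements $v_1,\dots,v_k$. Each $v_i$ will be computed from samples of level at most $t_i$. A single polynomial bounds the size of every circuit involved, whatever levels are chosen, so a single $\nu$ serves throughout.

*Choosing $t_i$.* Let $W$ consist of $v_{i-1}$ and $b$ independent proposals from it. Let $B_t$ be the largest value of $|E_{\mathcal X_t}[g\chi_t]|$, where $g$ ranges over $h_{v_{i-1}}$ and the $b+1$ functions $g_w$ with $w\in W$. By Lemma 2,

$$\sum_{t>t_{i-1}}E[B_t^2]\le2(b+2).$$

So we can fix $t_i\in(t_{i-1},\,t_{i-1}+R]$ with $E[B_{t_i}^2]\le\epsilon^2/512$. By Markov's inequality, $Pr[B_{t_i}>\epsilon/8]\le1/8$.

Consider the event that $v_{i-1}$ has error at least $\frac12-\epsilon$ under $D_{t_i}$, and yet no proposal in $W$ gains more than $\epsilon$ under $D_{t_i}$. Because the Claim fails, this event has probability at most $(1-\epsilon)^b\le e^{-2}$.

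With probability at least $1-\frac18-e^{-2}>\frac23$, that event does not occur and $B_{t_i}\le\epsilon/8$. In this case Equation 1 shows that $v_{i-1}$ does have error at least $\frac12-\epsilon$. So some proposal gains more than $\epsilon$ under $D_{t_i}$, and, by Equation 1 again, more than $3\epsilon/4$ under $M_{t_i}$. The best gain in $W$ is never negative, as $v_{i-1}\in W$. Hence

$$E\Big[\max_{w\in W}C_{M_{t_i}}[w]\Big]\ \ge\ E\big[C_{M_{t_i}}[v_{i-1}]\big]+\frac\epsilon2 .\tag{2}$$

*Choosing $v_i$.* Draw $m=\lceil16(b+1)/\epsilon^2\rceil$ fresh examples from $M_{t_i}$, and let $v_i$ be the member of $W$ with the highest average score on them. Each average has variance at most $1/(4m)$, so the largest of the $b+1$ estimation errors has mean at most $\sqrt{(b+1)/(4m)}\le\epsilon/8$. The utility of $v_i$ is within twice that error of the best in $W$. With Equation 2, this gives

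$$E\big[C_{M_{t_i}}[v_i]\big]\ \ge\ E\big[C_{M_{t_i}}[v_{i-1}]\big]+\frac\epsilon4 .\tag{3}$$

*Raising the level preserves utility.* Apply Lemma 1 to the test that computes $v_{i-1}$, gives the challenge a uniform label, and outputs the score of $v_{i-1}$ on it. We obtain

$$E\big[C_{M_{t_i}}[v_{i-1}]\big]\ \ge\ E\big[C_{M_{t_{i-1}}}[v_{i-1}]\big]-\nu .\tag{4}$$

Adding Equations 3 and 4 over $i=1,\dots,k$ yields

$$E\big[C_{M_{t_k}}[v_k]\big]\ \ge\ k\epsilon/4-k\nu\ \ge\ 2-k\nu\ >\ 1 .$$

This is impossible, as scores lie in $[0,1]$. The Claim and Theorem 1 follow. □

## B Proof of Corollary 1

Consider first a general procedure that, at each element $v$, names $m$ queries $\phi^v_1,\dots,\phi^v_m$ and computes a list of proposals from their answers. Call $v$ *escapable* for $D$ if every $\tau$-accurate vector of answers leads to a proposal that gains more than $\delta$, where $\delta\le1$.

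We turn the procedure into a landscape. Its elements are pairs $(v,e)$, where each of $e_1,\dots,e_m$ lies on a grid in $[-1,1]$ that has spacing at most $\tau$ and contains $0$ and $\pm1$. The classifier is $h_v$. With $\kappa=\delta/(2m)$, the score is

$$c(v,q)+\kappa\sum_{i=1}^m\big(2e_i\phi_i^v(q)-e_i^2\big).$$

A move either changes one $e_i$, or goes to $(w,0)$ for a proposal $w$ computed from $e$.

Put $p_i=E_D[\phi^v_i]$. The $i$-th summand has mean $p_i^2-(e_i-p_i)^2\le1$. If some $|e_i-p_i|>\tau$, correcting it gains more than $\frac34\kappa\tau^2$. Otherwise, if $v$ is escapable, some proposal gains more than $\delta-\kappa m=\delta/2$. The scores lie in an interval of length $3$. After rescaling them to $[0,1]$, no pair $(v,e)$ with $v$ escapable is an $\epsilon'$-local optimum, where $\epsilon'=\delta\tau^2/(8m)$.

Now let $v=\theta$ range over a fine grid, let $c=1-\ell$, and let the queries be the scaled entries of the gradient and Hessian of $\ell$. Propose three steps, each of length at most $1$ and rounded to the grid. One goes against the estimated gradient. The other two go in opposite directions along an approximate bottom eigenvector of the estimated Hessian. By Taylor's theorem, inverse polynomial choices of the step lengths, the precisions, $\tau$ and $\delta$ make $\theta$ escapable whenever $\|\nabla L(\theta)\|>\epsilon$ or $\nabla^2L(\theta)\not\succeq-\epsilon I$.

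Apply the Claim of Appendix A.5 from the start $(0,0)$. It uses a polynomial number of moves, and this number does not depend on the extent of the grid. We may therefore restrict the grid to a box of polynomial size whose boundary is never approached, which makes the landscape efficient. The Claim gives an $\epsilon'$-local optimum $(\theta,e)$ with error at least $\frac12-\epsilon$. This $\theta$ is not escapable, so it satisfies both derivative bounds. □

## C Proof of Theorem 2

By clocking the learner, we may assume that it makes exactly $k$ queries and returns a classifier whatever answers it receives.

**Part 1.** Let $\beta=\tau^2/(2k)$. Take a grid of $O(\sqrt k/\tau)$ points that comes within $\tau/(4\sqrt k)$ of every point of $[-1,1]$ and lies in that interval. An element is a list $(e_1,\dots,e_j)$ of grid values, with $0\le j\le k$. Let $\phi_i$ be the query that the learner asks after receiving $e_1,\dots,e_{i-1}$. The score is

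$$\sum_{i\le j}\Big[\beta-\big(e_i-\phi_i(q)\big)\big(e_i-\phi_i(q')\big)\Big].$$

It lies in $[-4k,2k]$, and its mean is $j\beta-\sum_{i\le j}(e_i-E_D[\phi_i])^2$.

The neighbors of an incomplete list are its extensions by one value. The best extension gains at least $\beta-\tau^2/(16k)>\beta/2$. Such lists carry an arbitrary classifier.

A complete list carries the learner's classifier, and its only neighbor is the empty list. If its error exceeds $\alpha$, some answer is wrong by more than $\tau$. Its utility is then below $k\beta-\tau^2\le-\beta$, so moving to the empty list gains more than $\beta$.

Rescaling the scores by $6k$ gives $\epsilon=\beta/(12k)=\tau^2/(24k^2)$. □

Part 2 and Theorem 3 share a lemma.

**Lemma 3** *Let $v$ range over the words on a finite set of moves, each word having a classifier and a real score $u(v,q)$ with $|u(v,q)|\le2|v|$. Let $0<\gamma\le1$. Suppose that, for every realizable $D$, all expected scores are at most $U$, and every word of error above $\alpha$ has a one-move extension that gains at least $3\gamma$. Put $R=\lceil U/\gamma\rceil+2$ and $\epsilon=\gamma/(5R)$. Then the words of length at most $R$ form an $(\epsilon,\alpha)$-trap-free landscape, even if its scores are computed only to within $\epsilon/4$.*

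**Proof:** Use the score $u(v,q)-\gamma|v|$, which lies in $[-3R,2R]$. The neighbors of a word shorter than $R$ are its one-move extensions. If its error exceeds $\alpha$, one of them gains at least $2\gamma$. The only neighbor of a word of length $R$ is the empty word, and that move gains at least $\gamma R-U\ge2\gamma$. After rescaling, these gains are at least $2\epsilon$, and after rounding they still exceed $\epsilon$. □

**Part 2.** Each word $v$ determines a distribution $\mu_v$ on $\mathcal Q$, starting from the uniform one. Run the learner, answering each query $\phi$ by $E_{\mu_v}[\phi]$. This produces queries $\phi_1,\dots,\phi_k$ and a classifier, which we take as $h_v$. There are $2k$ moves. Each picks some $\phi=\pm\phi_i$, multiplies $\mu_v$ by $1+\frac\tau2\phi$, and renormalizes. Let

$$u(v,q)=\ln\big(|\mathcal Q|\,\mu_v(q)\big)\ \le\ \ln|\mathcal Q| .$$

One move changes $u$ by at most $\ln3$.

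If $\mathrm{err}_D(v)>\alpha$, some answer was invalid for $D$. So one of the moves has $E_D[\phi]-E_{\mu_v}[\phi]>\tau$. Since $s-s^2\le\ln(1+s)\le s$ for $|s|\le\frac12$, that move gains

$$E_D\big[\ln(1+\tfrac\tau2\phi)\big]-\ln\big(1+\tfrac\tau2E_{\mu_v}[\phi]\big)\ \ge\ \tfrac{\tau^2}2-\tfrac{\tau^2}4=\tfrac{\tau^2}4 .$$

Apply Lemma 3 with $\gamma=\tau^2/12$ and $U=\ln|\mathcal Q|$. Processing a word from left to right requires only polynomially many sums over $\mathcal Q$, which can be evaluated in polynomial space. □

## D Proof of Theorem 3

The score combines logistic boosting with a regularized form of Tyler's scatter objective [Tyl87]. The use of rescaling to create a margin follows [BFKV98, DKT21].

Take $\alpha,\xi\le1$ rational, and set

$$\eta=\frac1{6n^2},\qquad \zeta=\frac{\alpha}{2n^2},\qquad \Lambda=\lceil\ln(2/\xi^2)\rceil,\qquad \kappa=\frac{\zeta^2}{16\Lambda}.$$

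A word determines a function $H:X\to\Re$ and an invertible matrix $A$, initially $0$ and $I$. Its classifier is $\mathrm{sign}(H)$. Write

$$s_A(x)=\|Ax\|^2+\xi^2\|A\|_F^2,\qquad \bar x=Ax/\sqrt{s_A(x)},$$

so that $\|\bar x\|\le1$. There are two kinds of move.

- A *row move* replaces $A$ by $(I+\eta Z)A$, where $Z$ has a single nonzero entry, equal to $\pm1$.
- A *vote move* adds $\pm\zeta\bar x_i$ to $H(x)$, for some coordinate $i$, and then resets $A$ to $I$.

With $\omega=1/(1+e^{yH(x)})$, the score is

$$u=\Big[\ln2-\ln\big(1+e^{-yH(x)}\big)\Big]+\kappa\,\omega\,J_A(x),\qquad J_A(x)=\frac2n\ln|\det A|-\ln\frac{s_A(x)}{s_I(x)} .$$

The inequality of arithmetic and geometric means gives $s_A(x)\ge\xi^2n|\det A|^{2/n}$. Also $s_I(x)\le2n$. Hence $J_A\le\Lambda$ and $u\le1$. A vote move changes the bracket by at most $1$, and a row move changes $J_A$ by at most $4\ln(6/5)<1$. Since $J_I=0$, it follows that $|u|$ is at most the length of the word.

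Suppose the error exceeds $\alpha$. As $\omega\ge\frac12$ on every mistake, $m=E_D[\omega]\ge\alpha/2$. Define

$$S(x)=\frac{A(xx^{\top}+\xi^2I)A^{\top}}{s_A(x)},\qquad \Sigma=\frac{E_D[\omega S(x)]}{m}.$$

Both matrices are positive semidefinite with trace $1$.

*Case 1: some entry of $I/n-\Sigma$ has magnitude at least $1/(2n^2)$.* Choose $Z$ with $\mathrm{tr}(Z(I/n-\Sigma))\ge1/(2n^2)$. The row move multiplies $\det A$ by $1+\eta\,\mathrm{tr}Z$, and multiplies $s_A(x)$ by at most $1+2\eta\,\mathrm{tr}(ZS(x))+\eta^2$. So it raises $J_A(x)$ by at least

$$2\eta\,\mathrm{tr}\big(Z(I/n-S(x))\big)-3\eta^2 .$$

The expected score rises by at least $\kappa m(\eta/n^2-3\eta^2)\ge\kappa\alpha/(24n^4)$.

*Case 2: there is no such entry.* Then $\Sigma\succeq I/(2n)$. Let $\bar w$ be the unit vector in the direction of $A^{-\top}w^*$. The margin condition gives $0\le y\,(\bar w\cdot\bar x)\le1$ and

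$$\bar w^{\top}S(x)\bar w=\frac{(w^*\cdot x)^2+\xi^2}{s_A(x)\,\|A^{-\top}w^*\|^2}\ \le\ 2(\bar w\cdot\bar x)^2\ \le\ 2y\,(\bar w\cdot\bar x).$$

Hence $E_D[\omega y\,(\bar w\cdot\bar x)]\ge m/(4n)$, and some coordinate satisfies

$$|E_D[\omega y\bar x_i]|\ \ge\ \frac{m}{4n^{3/2}}\ \ge\ \frac\zeta4 .$$

The logistic loss has second derivative at most $\frac14$. So the vote move with the matching sign raises the mean of the bracket by at least $\zeta^2/4-\zeta^2/8=\zeta^2/8$. Resetting $A$ costs at most $\kappa\Lambda=\zeta^2/16$, which leaves a gain of at least $\zeta^2/16$.

Lemma 3 now applies with $U=1$ and $\gamma=\kappa\alpha/(72n^4)$. Words have polynomial length, so the matrices have rational entries of polynomial length, and scores can be approximated in polynomial time. The classifier may use a value of $H$ that is accurate to within $0.1$. Mistakes then have $\omega\ge\frac13$, so running the construction with $2\alpha/3$ in place of $\alpha$ preserves the bound on $m$. □
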